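# Subquadratic Complexities in the CONGEST Model: A Dichotomy for Constraint Problems and the Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which finite-domain constraint problems need a near-quadratic number of rounds in the CONGEST model. Fix a finite language of constraints or cost functions that includes equality. Consider instances with polynomially bounded weights and a constant number of variables and constraints per edge of the network. We prove that either an exact optimum can be found deterministically in $O(n^{2-\delta})$ rounds, where $\delta>0$ depends on the language, or $\Omega(n^2/\log^2 n)$ rounds are needed once that constant is large enough. The dividing line is the one between polynomial-time and NP-hard languages, but the theorem uses no complexity assumption. As usual in this model, local computation is unrestricted.

We then locate natural problems strictly between the linear and the quadratic ones. For every fixed $k\ge5$, computing the $k$-truss of an unweighted network has randomized complexity $\tilde\Theta(n^{4/3})$. So does Horn satisfiability in the setting above. The standard Alice–Bob framework, with a fixed cut, cannot give even a super-constant lower bound for the $k$-truss.

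## 1 Introduction

Every graph problem can be solved in $O(n^2)$ rounds of the CONGEST model by collecting the input at one node. Censor-Hillel, Khoury and Paz [CKP17] proved that this is nearly optimal for 3-coloring, minimum vertex cover and maximum independent set. Further NP-hard problems were added to the list in [BCD+19].

The work of [CKP17] raises two structural questions. The first is how near-quadratic complexity relates to NP-hardness. Nodes have unlimited computational power, so there is no evident reason for a connection, and [CKP17] give two problems in P with quadratic or near-quadratic lower bounds. The second is whether a natural graph problem can have complexity $\Theta(n^{1+\delta})$ with $0<\delta<1$.

We answer the first question for valued constraint satisfaction problems over finite domains. This class contains coloring with a fixed number of colors, vertex cover, independent set and maximum cut. It also contains 2-SAT, Horn satisfiability, linear equations over finite fields and minimum $s$–$t$ cut. A problem is specified by a finite *language* of cost functions, which we assume includes equality. An instance may place a constant number of variables and constraints, with polynomially bounded weights, on each edge.

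In this setting, **the near-quadratic languages are exactly those on the NP-hard side of the sequential dichotomy** of [Bul17, Zhu20, KO15, KKR17] (Section 3). Every other language has a deterministic $O(n^{2-\delta})$-round algorithm, for some $\delta>0$ that depends on the language. The lower bound, which needs a large enough constant number of variables and constraints per edge, follows quickly from [CKP17] and known algebra. Our contribution is the algorithm. It shows that a gadget reduction from 3-coloring is the only source of near-quadratic hardness in the entire class.

For the second question we consider the *$k$-truss* [Coh08], a standard notion of a cohesive subgraph. It is the largest subgraph in which every edge lies in at least $k-2$ triangles, and it is found in polynomial time by repeatedly deleting edges that violate this condition. We prove that **for every fixed $k\ge5$, the randomized complexity of computing the $k$-truss is $n^{4/3}$, up to polylogarithmic factors** (Section 4). The only input is the unweighted network itself. The lower bound holds already for deciding whether one given edge is in the truss, on networks of diameter $\tilde\Theta(n^{2/3})$. The same bounds hold for Horn satisfiability, so the easy side of our dichotomy cannot be made near-linear.

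Finally, [CKP17] showed that the Alice–Bob framework cannot prove a super-linear bound for weighted all-pairs shortest paths, and called for new techniques. For the $k$-truss with fixed $k$, that framework yields only a constant. Thus **a problem can be super-linearly hard even though it is easy across every fixed cut**.

### 1.1 The Challenge

A well-connected part of a network can send its input to a leader in subquadratic time. After this is done, a few leaders remain, and their instances share a small number $b$ of variables. The bit-gadget of [ACK16, CKP17] shows that for 3-coloring the leaders may still need $2^{\Omega(b)}$ bits of communication. We must show that $\mathrm{poly}(b)$ bits suffice for every tractable language. A leader cannot just describe its feasible assignments, since even Horn formulas define doubly exponentially many sets on $b$ variables.

We do not simulate the sequential algorithms. Instead, we treat the sets of feasible assignments as convex sets, and prove that they obey a Tverberg theorem with a polynomial bound. A potential argument converts any such theorem into a multi-party protocol.

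For the truss the difficulty is the opposite one. Two players need very few bits, but they need many alternations. We make each alternation expensive by placing the players at distance about $n^{2/3}$. This leaves room for only about $n^{1/3}$ nodes per layer. However, the state of a truss computation lives on edges, so each layer can carry about $n^{2/3}$ signals. An algorithm must then either cross the network about $n^{2/3}$ times, or move about $n^2$ bits through about $n^{2/3}$ edges. Both options cost about $n^{4/3}$ rounds. The main obstacle is to pack a nearly quadratic computation into $n$ nodes without creating unintended triangles.

### 1.2 Additional Related Work

**Super-linear bounds.** Reductions with more than two players were developed in [EGK20]. Detecting certain specially designed subgraphs takes $n^{2-\Theta(1/h)}$ rounds, where $h$ is the size of the subgraph [FGKO18, EFF+19]. These problems lie strictly between linear and quadratic, but the exponents in their upper and lower bounds do not match.

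Blin et al. [BCF+26] prove a lower bound of roughly $\sqrt n$ for degeneracy. They also prove conditional lower bounds for the $k$-core and extend them to the $k$-truss. The $k$-core is computable in $O(n)$ rounds, so it cannot be a source of super-linear bounds.

**Constraint satisfaction.** The sequential dichotomy is due to Bulatov [Bul17] and Zhuk [Zhu20], and its extension to cost functions to [KO15, KKR17]. Butti and Dalmau [BD21] classify solvability in anonymous networks, where the obstacle is symmetry and the dividing line is different.

**Techniques.** Our algebraic argument is built on the absorption theory of Barto and Kozik [BK12]. Learning methods were applied to two-party convex set disjointness in [KLMY19], and our potential adapts the counting of shattered sets in [AHHM21]. The use of bounded-round pointer chasing across a long network comes from Nanongkai, Das Sarma and Pandurangan [NDP11]. Simulating circuits by a deletion process goes back to Anderson and Mayr [AM84]. Other borrowed tools are credited where they appear.

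## 2 Preliminaries

The network is a connected graph $G$ with $n$ nodes. A *word* has $O(\log n)$ bits. Identifiers are words, nodes know $n$, and each edge carries one word per round in each direction. Our lower bounds apply to algorithms with shared randomness that succeed with probability $2/3$.

We use three standard pipelining facts [Pel00].

- Any $\mu$ words can be made known to all nodes in $O(n+\mu)$ rounds.
- Any $\mu$ words can be flooded to distance $d$ from their sources in $O(d+\mu)$ rounds.
- A maximal spanning forest of any subgraph can be made known to all nodes in $O(n)$ rounds.

### 2.1 Constraint Problems in a Network

A *language* $\Gamma$ over a finite set $A$ is a finite set of functions $f:A^r\to\mathbb Z_{\ge0}\cup\{\infty\}$ of various arities $r$. Ordinary constraints are the functions with values in $\{0,\infty\}$. An *instance* is a sum of constraints $w\cdot f(x_1,\dots,x_r)$, with $f\in\Gamma$ and integer weights $w\ge0$, where $0\cdot\infty=\infty$. Its *optimum* is its minimum value.

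**Definition 1.** An instance has *load* $\kappa$ on $G$ if each variable and each constraint is owned by a node, and:

1. each node $v$ owns at most $\kappa\deg(v)$ variables and at most $\kappa\deg(v)$ constraints;
2. the constraints of $v$ mention only variables of $v$ and of its neighbors;
3. for each neighbor $u$, at most $\kappa$ constraints of $v$ mention a variable of $u$;
4. all weights are at most $n^\kappa$.

A node initially knows what it owns. To *solve* the instance, all nodes output the optimum and, if it is finite, their own parts of one optimal assignment.

An operation $g:A^p\to A$ acts on tuples coordinatewise. It *preserves* a set of tuples if the set is closed under it. It is *idempotent* if $g(a,\dots,a)=a$. It is *cyclic* if $p\ge2$ and $g(a_1,\dots,a_p)=g(a_2,\dots,a_p,a_1)$.

**Definition 2.** An *optimal set* of $\Gamma$ is the set of optimal assignments of an instance with finite optimum. The language $\Gamma$ is *cyclic* if some cyclic operation preserves all of its optimal sets.

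A function $f$ *admits* a distribution $\omega$ on $p$-ary operations if
$$\mathbb E_{g\sim\omega}\, f(g(z^1,\dots,z^p))\le \frac1p\sum_{i} f(z^i)\qquad\text{for all } z^1,\dots,z^p .$$
Such an $\omega$ is known as a fractional polymorphism. Admitting $\omega$ is preserved by weighted sums and by minimizing over some of the variables. Every operation in the support of $\omega$ preserves the set $\mathrm{dom} f$ on which $f$ is finite.

### 2.2 Tools from Algebra

In this paper an *algebra* is a finite set with an idempotent cyclic operation. A *subalgebra* is a nonempty closed subset, and $\langle Y\rangle$ is the subalgebra generated by $Y$. A subalgebra of a product is *subdirect* if it projects onto every factor. An algebra is *simple* if it has at least two elements and only the two trivial congruences. By idempotence, every congruence class is a subalgebra.

A subalgebra $B$ *absorbs* an algebra $D$ if some term $u$, composed from the operation, takes a value in $B$ whenever all its arguments are in $D$ and at most one is outside $B$. The algebra $D$ is *absorption-free* if no proper subalgebra absorbs it. Absorption passes to images and preimages under surjective homomorphisms. In particular, quotients of absorption-free algebras are absorption-free.

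**Fact 1** ([BK12, BOP18]). *Let $\Delta$ be a set of relations on a finite set $A$, and suppose that no cyclic operation preserves all of them. Then for some $d$ there is a digraph on $A^d$, with homomorphisms to and from the triangle, whose arc relation is defined by an existentially quantified conjunction of equalities and relations of $\Delta$.*

**Fact 2** (Absorption Theorem [BK12]). *Let $P$ and $S$ be absorption-free algebras and let $R$ be a subdirect subalgebra of $P\times S$. If $R$ is connected as a bipartite graph, then $R=P\times S$.*

The next fact is the theorem of Kolmogorov, Krokhin and Rolínek that the basic linear relaxation is exact after the values that occur in no feasible assignment are removed.

**Fact 3** ([KKR17]). *Let $f_1,\dots,f_t:A^b\to\mathbb Z_{\ge0}\cup\{\infty\}$ admit a common distribution on cyclic operations. Let $\mu_1,\dots,\mu_t$ be distributions on $A^b$ with the same single-coordinate marginals. Suppose that whenever a value $a$ has positive probability in coordinate $i$, some $z\in\bigcap_j\mathrm{dom} f_j$ has $z_i=a$. Then $\min_z\sum_jf_j(z)\le\sum_j\mathbb E_{\mu_j}f_j$.*

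The following normal form is essentially from [KO15]. We include a proof to match our definitions.

**Lemma 1.** *If $\Gamma$ is cyclic, then its domain can be restricted, without changing any optimum, so that all functions of $\Gamma$ admit a common distribution on idempotent cyclic operations.*

*Proof.* Replace $A$ by a smallest nonempty subset on which all optima are unchanged and the language is still cyclic. Let $c$ be a $p$-ary cyclic operation preserving the optimal sets.

Let $\mathcal C$ be the set of $p$-ary cyclic operations that preserve every $\mathrm{dom} f$. It contains $c$, because a nonempty $\mathrm{dom} f$ is the optimal set of a constraint of weight zero. For $e=(f,z^1,\dots,z^p)$ with all $z^i\in\mathrm{dom} f$, put
$$\varepsilon(g,e)=f(g(z^1,\dots,z^p))-\frac1p\sum_if(z^i).$$
Suppose that $\Gamma$ admits no distribution on $\mathcal C$. By the minimax theorem there are integers $y_e\ge0$ with $\sum_ey_e\varepsilon(g,e)>0$ for all $g\in\mathcal C$. Summing over rotations of $(z^1,\dots,z^p)$, we may assume that $y$ is invariant under rotation.

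The sum $\sum_ey_ef(g(z^1,\dots,z^p))$ is an instance whose variables are the values of an operation $g:A^p\to A$. Every cyclic operation costs more than the average projection, so none is optimal. But if $g$ is optimal, then so are the operations $g_0,\dots,g_{p-1}$ obtained by rotating its arguments. Hence $c(g_0,\dots,g_{p-1})$ is optimal and cyclic, a contradiction. So $\Gamma$ admits some $\omega$ on $\mathcal C$.

Let $g$ be in the support of $\omega$, and put $\hat g(a)=g(a,\dots,a)$. By averaging, $g$ preserves optimal sets, and hence so does $\hat g$. Restricting the domain to $\hat g(A)$ therefore changes no optimum, and $\hat g\circ g$ shows that the restricted language is cyclic. By minimality, $\hat g$ is a permutation.

Since $\mathbb E_g f(\hat g(z))\le f(z)$, each $\hat g$ permutes the tuples of smallest $f$-value. It then permutes those of the next smallest value, and so on. Thus $f\circ\hat g=f$. Replacing each $g$ by $\hat g^{-1}\circ g$ gives the required distribution. ∎

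## 3 A Dichotomy for Constraint Problems

**Theorem 1.** *Let $\Gamma$ be a finite language that contains the equality constraint.*

1. *If $\Gamma$ is cyclic, then there is $\delta>0$ such that, for every constant $\kappa$, instances of load $\kappa$ can be solved deterministically in $O(n^{2-\delta})$ rounds.*
2. *Otherwise there is a constant $\kappa$ such that computing the optimum of instances of load $\kappa$ requires $\Omega(n^2/\log^2n)$ rounds, even with randomization.*

By Lemma 1 and [Bul17, Zhu20, KKR17], cyclic languages are solvable in sequential polynomial time. The reduction below shows that all other languages are NP-hard. So the two classifications agree.

### 3.1 The Near-Quadratic Side

**Proof of Theorem 1(2).** Apply Fact 1 to the optimal sets of $\Gamma$. Give each node of $G$ a tuple of $d$ variables. For each edge, the endpoint with the smaller identifier creates a copy of the defining formula on the two tuples, with fresh quantified variables. The conjunction of these formulas is satisfiable if and only if $G$ is 3-colorable.

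Replace each relation in the formula by an instance that has it as its optimal set. The resulting instance has constant load. Its optimum equals the sum of the optima of its pieces if and only if $G$ is 3-colorable, and this sum can be computed in $O(n)$ rounds. Deciding 3-colorability requires $\Omega(n^2/\log^2n)$ rounds [CKP17]. ∎

### 3.2 A Tverberg Theorem for Algebras

Tverberg's theorem [Tve66] says that any $(t-1)(e+1)+1$ points of $\mathbb R^e$ can be split into $t$ lists whose convex hulls intersect. We prove an analogue for generated subalgebras. Lists may contain repetitions.

**Theorem 2.** *For every algebra $A$ there is a constant $C$ such that, for all $b,t\ge1$, any list of $t(2b)^C$ points of $A^b$ can be split into lists $Y_1,\dots,Y_t$ with $\bigcap_j\langle Y_j\rangle\ne\emptyset$.*

We first fix one term $u$, of some arity $q\ge2$, that witnesses every absorption between subalgebras of $A$. It exists because there are finitely many such pairs, and a term $u(v(\cdot),\dots,v(\cdot))$ on disjoint sets of variables witnesses everything that $u$ or $v$ does. A *box* is a product of $b$ subalgebras of $A$, which we call its *sides*.

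The next two claims are standard in absorption theory. The first uses the argument of Baker and Pixley [BP75].

**Claim 1.** *Let $R$ be a subalgebra of a box $\prod D_i$, and let $B_i$ absorb $D_i$ for every $i$. Suppose that for every set $I$ of fewer than $q$ coordinates, some $z\in R$ has $z_i\in B_i$ for all $i\in I$. Then $R$ meets $\prod B_i$.*

*Proof.* We extend the assumption to every $I$ by induction on $|I|$. If $|I|\ge q$, choose distinct $i_1,\dots,i_q\in I$, and points $z^1,\dots,z^q\in R$ where $z^j$ works for $I\setminus\{i_j\}$. Then $u(z^1,\dots,z^q)$ works for $I$. ∎

**Claim 2.** *Let $S_1,\dots,S_e$ be simple absorption-free algebras. Every subdirect subalgebra of $\prod S_i$ is absorption-free, and a chain of such subalgebras has at most $e$ strict inclusions.*

*Proof.* A product $P\times S$ of absorption-free algebras is absorption-free. Indeed, an absorbing subalgebra projects onto $P$, and by idempotence each of its fibers absorbs $S$.

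Let $R$ be subdirect, and let $R_i$ be its projection to the first $i$ coordinates. Assume by induction that $R_{i-1}$ is absorption-free, and view $R_i$ as a bipartite graph between $R_{i-1}$ and $S_i$. Lying in the same component is a congruence on $S_i$. If this congruence is equality, then coordinate $i$ is a function of the earlier ones, and $R_i\cong R_{i-1}$. Otherwise the graph is connected, and $R_i=R_{i-1}\times S_i$ by Fact 2. In both cases $R_i$ is absorption-free.

Let $J(R)$ be the set of coordinates at which the second case occurs. Then $|R|=\prod_{i\in J(R)}|S_i|$. Functional dependence passes to subsets, so $R\subseteq R'$ implies $J(R)\subseteq J(R')$. A strict inclusion must therefore enlarge $J$. ∎

The main step shrinks all sides of a box at once, at a polynomial cost in the number of points. Put $L=(|A|b)^{q-1}+b$ and $Q=|A|bL$.

**Lemma 2.** *Let $e\ge2$. Consider a list of $QM$ points in a box whose sides have size at most $e$. Then there are disjoint sublists $Y_1,\dots,Y_M$ and a box, with sides of size at most $e-1$, that meets every $\langle Y_j\rangle$.*

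*Proof.* While some value occurs in some coordinate of at least one but fewer than $ML$ points, discard those points. Each coordinate–value pair causes this at most once, so fewer than $QM$ points are discarded.

Let $Z_1$ be the remaining list, and let $D_i$ be the subalgebra generated by its values in coordinate $i$. Every value occurring in $Z_1$ still occurs after any $(M-1)L$ points are removed. Let $F$ be the set of $i$ for which $D_i$ is absorption-free and $|D_i|>1$. For $i\in F$, fix a homomorphism $\phi_i$ of $D_i$ onto a simple quotient $S_i$. These maps define $\phi:\prod_iD_i\to\prod_{i\in F}S_i$.

For $j=1,\dots,M$ we choose $Y_j\subseteq Z_j$ and put $Z_{j+1}=Z_j\setminus Y_j$. First take at most $(|A|b)^{q-1}$ points that realize every pattern that $Z_j$ has on fewer than $q$ coordinates. They generate a subdirect subalgebra of $\prod D_i$. Then, while some point of $Z_j$ has its image outside $\phi(\langle Y_j\rangle)$, add that point. By Claim 2 this happens at most $b$ times, so $|Y_j|\le L$. Since $Y_M\subseteq Z_j$, we have for every $j$:

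- (a) on any set of fewer than $q$ coordinates, the projection of $\langle Y_j\rangle$ contains that of $\langle Y_M\rangle$;
- (b) $\phi(\langle Y_j\rangle)\supseteq\phi(\langle Y_M\rangle)$.

Choose an inclusion-minimal box $B=\prod B_i$ that meets $\langle Y_M\rangle$ and in which each $B_i$ absorbs $D_i$. The projection of $\langle Y_M\rangle\cap B$ to coordinate $i$ absorbs $D_i$, so by minimality it equals $B_i$. If $B_i=D_i$, we could therefore replace $B_i$ by any absorbing subalgebra of $D_i$. Hence $B_i\ne D_i$ unless $D_i$ is absorption-free.

By (a) and Claim 1, each $\langle Y_j\rangle\cap B$ is nonempty. It absorbs $\langle Y_j\rangle$ through $u$, so its image absorbs $\phi(\langle Y_j\rangle)$. By Claim 2, that image is all of $\phi(\langle Y_j\rangle)$.

Fix $\sigma\in\phi(\langle Y_M\rangle)$. By (b), every $\langle Y_j\rangle\cap B$ contains a point with image $\sigma$. So every $\langle Y_j\rangle$ meets the box with sides $\phi_i^{-1}(\sigma_i)$ for $i\in F$ and $B_i$ for $i\notin F$. Each of these sides is a singleton or a proper subset of $D_i$. ∎

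**Proof of Theorem 2.** Start with $tQ^{|A|-1}$ points. Apply Lemma 2, and replace each $Y_j$ by a point of $\langle Y_j\rangle$ in the new box. After $|A|-1$ repetitions, $t$ points remain in a box with singleton sides. They are equal, and they are generated by disjoint sublists of the original list. Distribute the unused points arbitrarily. ∎

### 3.3 From Tverberg Partitions to a Protocol

Let $U$ be a finite set. Each of $t$ players holds a set $K_j$ from a publicly known family $\mathcal K_j$ of subsets of $U$. They write on a shared blackboard and must decide whether $\bigcap_jK_j\ne\emptyset$.

A *sample* is a list of labeled points $(z,j)$, each asserting that $z\in K_j$. A sample is *conclusive* if every choice of sets from the families that satisfies its assertions has a nonempty intersection. Extending a conclusive sample keeps it conclusive.

**Lemma 3.** *Suppose that every list of $d$ points of $U$ has a conclusive labeling. Then the players can solve the problem deterministically by announcing at most $2td\ln(2|U|)+1$ labeled points.*

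*Proof.* Call an ordered list $S$ of points *free* for a sample $P$ if no labeling of $S$, appended to $P$, is conclusive. Define
$$\Phi(P)=\sum_{S\text{ free for }P}2^{|S|}.$$
Free lists have length less than $d$, so $\Phi(P)\le(2|U|)^d$. If $P$ is not conclusive, then the empty list is free and $\Phi(P)\ge1$.

Fix $z\in U$. A list that is free for some $P+(z,j)$ is free for $P$. If $S$ is free for all $t$ of these samples, then $S$ followed by $z$ is free for $P$, and it has twice the weight of $S$. The total weight of such lists $S$ is thus at most $\Phi(P)/2$. Therefore
$$\sum_{j=1}^t\Phi(P+(z,j))\le(t-1)\Phi(P)+\tfrac12\Phi(P).$$
Let $j_P(z)$ be the least $j$ with $\Phi(P+(z,j))\le(1-\frac1{2t})\Phi(P)$. This function depends only on public information.

Start with the empty sample. If $P$ is conclusive, the answer is yes. Otherwise, the first player $j$ who has a point $z\in K_j$ with $j_P(z)=j$ appends $(z,j)$ to $P$. If no player has one, then every $z$ lies outside $K_{j_P(z)}$, and the answer is no. Each announcement multiplies $\Phi$ by at most $1-\frac1{2t}$, which gives the bound. ∎

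**Lemma 4.** *Fix a distribution $\omega$ on idempotent cyclic operations on $A$. Suppose that $t$ players hold functions $f_j:A^b\to\{0,\dots,W\}\cup\{\infty\}$ that admit $\omega$. Then they can deterministically find the minimum of $\sum_jf_j$, and a minimizer, with $\mathrm{poly}(t,b,\log W)$ bits on a blackboard.*

*Proof.* We first decide whether the minimum is at most a given $\tau\le tW$. Let
$$U=\Big\{(z,v)\in A^b\times\mathbb Z_{\ge0}^t:\sum_jv_j\le\tau\Big\},\qquad K_j=\{(z,v)\in U:f_j(z)\le v_j\}.$$
Let $\mathcal K_j$ consist of all sets that arise in this way from functions admitting $\omega$. The sets $K_j$ intersect exactly when the minimum is at most $\tau$.

Make $A$ an algebra using one operation in the support of $\omega$. Let $d_1=t(2b)^C$ be the number from Theorem 2, and let $d_2=(t-1)(|A|b+t+1)+1$. We show that every list of $d=|A|bd_1+d_2$ points of $U$ has a conclusive labeling.

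Go through the pairs $(i,a)$. If at least $d_1$ remaining points have $z_i=a$, move $d_1$ of them to a list $Y_{i,a}$. Otherwise discard all remaining points with $z_i=a$. At the end, take $d_2$ remaining points as a list $Y_0$. Whenever a point of $Y_0$ has $z_i=a$, the list $Y_{i,a}$ exists.

Label each $Y_{i,a}$ by applying Theorem 2 to its $z$-parts. Label $Y_0$ by applying Tverberg's theorem in $\mathbb R^{|A|b+t}$, where $(z,v)$ is encoded by $v$ and the indicators of the events $z_i=a$. Label the other points arbitrarily.

Consider any functions admitting $\omega$ that satisfy this sample. Each $\mathrm{dom} f_j$ is a subalgebra. So the common point obtained from $Y_{i,a}$ lies in $\bigcap_j\mathrm{dom} f_j$, and by idempotence its $i$-th coordinate is $a$.

The partition of $Y_0$ gives distributions $\mu_j$ on the points labeled $j$, with equal marginals of $z$ and a common mean $\bar v$ of $v$. They satisfy
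$$\sum_j\mathbb E_{\mu_j}f_j\le\sum_j\bar v_j\le\tau .$$
By Fact 3 the minimum is at most $\tau$. So the sample is conclusive.

Since $\log|U|$ is polynomial in $t$, $b$ and $\log W$, Lemma 3 gives a protocol of polynomial cost. Binary search finds the minimum. To find a minimizer, fix the coordinates one at a time, trying every value. This is allowed because, by idempotence, the constraint $z_i=a$ admits $\omega$. ∎

### 3.4 The Subquadratic Algorithm

**Proof of Theorem 1(1).** Restrict the domain as in Lemma 1, and let $\lambda\le n$ be a parameter. The input of a node $v$ consists of $O(\deg v)$ words.

**A public subgraph.** For $i=1,\dots,\lambda$, compute a maximal spanning forest $F_i$ of the edges not used by earlier forests. Their union $H$ is the sparse certificate of [NI92]. All nodes learn it in $O(\lambda n)$ rounds.

Call two nodes equivalent if no cut of $H$ with fewer than $\lambda$ edges separates them. The endpoints of an edge outside $H$ are connected in every $F_i$, so they are equivalent. Hence a cut of $H$ with fewer than $\lambda$ edges splits no class, and it has the same edges in $G$ as in $H$.

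**Collecting the input.** A class is *large* if it has at least $n/\lambda$ nodes. The degrees of the nodes outside large classes sum to at most $n^2/\lambda+2\lambda n$, and we broadcast their inputs. If there is no large class, we are done. Otherwise there are $t\le\lambda$ large classes, and we choose a leader in each.

By Menger's theorem, each other node of a large class has $\lambda$ edge-disjoint paths in $H$ to its leader. It splits its $O(n)$ words evenly among them. Every edge then carries $O(n^2/\lambda)$ words, and every path has length less than $n$. By [LMR94] there is a schedule whose length is of the order of the sum of these two quantities. All nodes can compute the same schedule, because the paths are public.

**Reducing to $t$ players.** For each pair of large classes, choose a cut with fewer than $\lambda$ edges that separates them. Removing all these cuts deletes at most $\lambda^3$ edges of $G$. Each remaining component meets at most one large class. Assign it to the leader of that class, or to the first leader if it meets none. Every leader now knows the inputs of all nodes assigned to it.

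A variable is *shared* if it is mentioned by a constraint assigned to a different leader than its owner. By Definition 1 there are $b=O(\lambda^3)$ shared variables, and we broadcast their names. Let $f_j(z)$ be the least cost of the constraints of leader $j$ when the shared variables equal $z$. These functions admit the distribution of Lemma 1, their finite values are at most $\mathrm{poly}(n)$, and the optimum is $\min\sum_jf_j$.

**Solving.** The leaders run Lemma 4. Selecting a speaker and broadcasting a word takes $O(n)$ rounds. The protocol therefore takes $O(n(\lambda\log n)^{C'})$ rounds, where $C'\ge1$ depends only on $\Gamma$. Each leader then extends the minimizer to its unshared variables. The values are returned by running the schedule backwards, or by broadcast for nodes outside large classes.

The total is $O(n^2/\lambda+n(\lambda\log n)^{C'})$ rounds. Taking $\delta=1/(C'+2)$ and $\lambda=\lceil n^\delta\rceil$ completes the proof. ∎

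## 4 Problems in P with Complexity $\tilde\Theta(n^{4/3})$

To compute the $k$-truss, each node must learn which of its edges belong to it.

**Theorem 3.** *For every fixed $k\ge5$, deciding whether a given edge belongs to the $k$-truss requires $\Omega(n^{4/3}/\log^{12}n)$ rounds, even with randomization.*

**Theorem 4.** *For every $k$, the $k$-truss can be computed in $\tilde O(n^{4/3})$ rounds with high probability.*

### 4.1 A Super-Linear Lower Bound for the Truss

We first show that a truss can perform an operation on all cells of a matrix, using only a constant number of nodes per row and column.

**Matrix programs.** A *shape* is a product $R\times C$ of finite sets, and its elements are *cells*. A map between shapes is *simple* if it has the form $(r,c)\mapsto(\rho(r),\gamma(c))$, where one of $\rho,\gamma$ is a bijection and the other is a bijection or a two-to-one surjection.

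A *program* consists of matrices, each with a shape, together with *facts* and *rules*. A fact is a cell of a matrix. A rule has a shape $\Sigma$ and three simple maps defined on $\Sigma$, and it states
$$X[\varphi(c)]\wedge Y[\psi(c)]\ \Rightarrow\ Z[\chi(c)]\qquad\text{for all }c\in\Sigma .$$
The two premises may coincide. A cell is *derivable* if it follows from the facts by the rules. We assume that every matrix occurs in a rule.

**Lemma 5.** *Fix $k\ge5$. Every program can be turned into a graph, with $O(|R|+|C|)$ nodes for each rule of shape $R\times C$, in which every cell of every matrix corresponds to a pair of nodes. The pair is an edge unless the cell is a fact, and nothing else depends on the facts. The pair is an edge of the $k$-truss if and only if the cell is not derivable.*

*Proof.* We pass through an intermediate deletion process.

**Arrays and links.** An *array* is a copy of a shape together with a threshold. A *link* from an array $P$ to an array $P'$ is given by a simple map $\varphi$. It creates a *bond* $\{x\}\cup\varphi^{-1}(x)$ for each cell $x$ of $P'$. Thus every cell of the two arrays lies in exactly one bond of the link. A bond is intact while none of its cells is deleted. The process repeatedly deletes any cell that lies in fewer intact bonds than its threshold.

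For each rule, create a *gate* array of shape $\Sigma$ and threshold $2$, with five outgoing links. Two go to $X$ by $\varphi$, two go to $Y$ by $\psi$, and one goes to $Z$ by $\chi$.

A matrix $X$ that receives $e$ links is represented by arrays $X_0,\dots,X_{2e}$ of its shape, joined in a path by identity links. The links from gates end at $X_2,X_4,\dots,X_{2e}$, one at each. The threshold of each of these arrays is its number of links, which is at most $3$. Initially, the facts are deleted from $X_0$. The graph formed by the arrays and links is simple and bipartite.

The process deletes exactly the copies of derivable cells and the gate cells whose two premises are derivable. Call this set $\mathcal D$. To see that all of $\mathcal D$ is deleted, note that one broken bond at a copy of a matrix cell deletes all copies of that cell. Moreover, a gate cell whose premises are deleted has at most one intact bond, so it is deleted and breaks the bond of its conclusion.

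Conversely, every bond of a copy of a non-derivable cell is disjoint from $\mathcal D$, because a gate cell in $\mathcal D$ has derivable premises and a derivable conclusion. A gate cell outside $\mathcal D$ has a non-derivable premise, and hence two such bonds. So no cell outside $\mathcal D$ is ever deleted.

**The graph construction.** For each array $P$, create node sets $R_P$ and $C_P$ for its rows and columns. Add a *cell edge* $rc$ for each cell $(r,c)$ that is not initially deleted.

Consider a link from $P$ to $P'$ with maps $\rho,\gamma$. Assume that $\gamma$ is a bijection; otherwise exchange the roles of rows and columns. Add the *frame edges* $r\rho(r)$ and $c\gamma(c)$. Add also a *bond edge* $r'c$ for every $r'\in R_{P'}$ and $c\in C_P$. It represents the bond of the cell $(r',\gamma(c))$.

No triangle meets three arrays, since the graph of arrays is bipartite. A triangle therefore consists of a cell edge and a node of a linked array. The only possibilities are $\{r,c,\rho(r)\}$ and $\{r',\gamma(c),c\}$. So there is exactly one triangle for each incidence between a present cell and a bond, and its third edge is a frame edge.

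For an array of threshold $\theta$, add $k-2-\theta$ new *anchor* nodes, each adjacent to all of $R_P\cup C_P$. For a link whose bonds have size $\theta\in\{2,3\}$, add $k-2-\theta$ anchors, each adjacent to all endpoints of its bond edges. Finally, complete every frame edge and every anchor edge to a $k$-clique, using $k-2$ private nodes. The number of frame and anchor edges is linear in the number of rows and columns, which gives the bound on the number of nodes.

All these cliques belong to the truss. Therefore a bond edge keeps $k-2$ triangles exactly as long as all its cells survive. A cell edge keeps $k-2$ triangles exactly as long as the number of its surviving bond edges meets its threshold. So computing the truss carries out the deletion process. We represent each cell of $X$ by its pair in $X_0$. ∎

**The communication problem.** Let $M=2^a$, and let $\pi_0,\dots,\pi_{s-1}:\{0,1\}^a\to\{0,1\}^a$ be tables. Put $p_0=0^a$ and $p_{i+1}=\pi_i(p_i)$. The *pointer problem* asks for the first bit of $p_s$. A *parallel decision tree* of depth $r$ makes its queries in $r$ adaptive batches.

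**Lemma 6.** *Suppose that the tables are independent uniform permutations. A parallel decision tree of depth at most $s/2$ that reads at most $sM/100$ table entries solves the pointer problem with probability at most $7/12$.*

*Proof.* We may assume that the tree is deterministic. Answer each batch one query at a time, in decreasing order of table index, skipping entries that are already known. As soon as at least $M/10$ entries of a table are known, reveal that entire table. At most $s/10$ tables are revealed in this way. Given the history, the tables remain independent and uniform among the consistent permutations.

Call $\pi_i(p_i)$ the *path entry* of table $i$. At any moment, let $f$ be the first table whose path entry is unknown. Then $p_{f+1}$ is uniform over more than $0.9M$ values, and it is independent of the later tables. These tables are bijections. Hence, for every $i>f$, the pointer $p_i$ takes each value with probability at most $1/(0.9M)$.

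It follows that a query to a table $i>f$ hits a path entry with probability at most $1/(0.9M)$. The expected number of such hits is at most $s/90$. A query to table $f$ hits its path entry at most once per batch, because all later queries of that batch concern tables before the new $f$.

To learn all $s$ path entries, the tree thus needs at least $s-s/2-s/10=0.4s$ hits of the first kind. By Markov's inequality this has probability at most $1/36$. If some path entry remains unknown, then any guess for the first bit of $p_s$ is correct with conditional probability at most $5/9$. The sum of the two bounds is $7/12$. ∎

The tables contain $N=sMa$ bits. We give Alice and Bob $\beta$ bits for each of them, and define the table bit to be the inner product modulo $2$ of these two blocks. Their inputs $x$ and $y$ thus consist of strings $x_i(p),y_i(p)\in\{0,1\}^{a\beta}$, which together determine $\pi_i(p)$. We use the round-preserving lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi.

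**Fact 4** ([CFK+21, Theorem 5.1]). *There is $\beta=\Theta(\log N)$ with the following property. Suppose that a public-coin protocol with $r$ messages and $C\le\beta N$ bits computes a function of the $N$ inner products with error at most $1/3$. Then a randomized parallel decision tree of depth $r$, making $O(C/\beta+1)$ queries, computes that function with error at most $1/3+o(1)$.*

**The program for the strings $x$ and $y$.** Set
$$w=\lfloor n^{1/3}\rfloor,\qquad s=w(w+1),\qquad \ell=\lfloor n^{2/3}/\log^3n\rfloor ,$$
and choose an even $a$ with $\sqrt M=\Theta(n^{2/3}/\log^4n)$.

The *small shape* is $\mathbb Z_w\times\mathbb Z_{w+1}$. By the Chinese remainder theorem its cells are the steps $i\in\mathbb Z_s$, and $i\mapsto i+1$ is a simple map. The *large shape* is
$$(\mathbb Z_w\times\{0,1\}^{a/2})\times(\mathbb Z_{w+1}\times\{0,1\}^{a/2}).$$
Its cells are the pairs $(i,p)$ of a step and an address.

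Forgetting one address bit is a simple map. So a chain of $a$ rules can *expand* a small matrix, deriving every $(i,p)$ from $i$. Another such chain can *contract* a large matrix, deriving $i$ from any $(i,p)$.

We represent a bit that depends on the step by two small matrices $X^0,X^1$. The bit has value $\sigma$ at step $i$ when $X^\sigma[i]$ is derived. A Boolean gate with two inputs is implemented for all steps by four rules, one for each pair of input values.

A *lookup* turns the $a$ bits of an address $p_i$ into the $a\beta$ bits of $x_i(p_i)$, as follows.

1. Expand the $2a$ address matrices.
2. For each position $h$, derive a large matrix $E_h$ at $(i,p)$ when the address at step $i$ agrees with $p$ in position $h$. This takes two rules. Each has as its second premise a fixed matrix of facts marking the addresses with a given $h$-th bit.
3. Derive the conjunction $E$ of all the $E_h$. At step $i$ it holds exactly at $(i,p_i)$.
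4. For each output position $g$ and value $\sigma$, let $T_{g,\sigma}$ have a fact at $(i,p)$ when bit $g$ of $x_i(p)$ is $\sigma$. Derive $E\wedge T_{g,\sigma}$ and contract it.

Alice's part of the program holds the address matrices, with facts that set the address of step $0$ to $0^a$, and a lookup for $x$. Bob's part holds a lookup for $y$. Each address matrix is copied to Bob's part through a *wire*, which is a chain of $\ell$ copying rules of small shape. Each output matrix of Bob's lookup is copied back through a wire.

Alice's part then computes the $a$ inner products. It passes the result from step $i$ to the address of step $i+1$, using rules whose second premise is a fixed matrix with facts at all steps except $s-1$.

By induction on $i$, the address derived at step $i$ is exactly $p_i$. So one particular cell, in the result of step $s-1$, is derivable if and only if the first bit of $p_s$ is $1$.

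**Proof of Theorem 3.** Apply Lemma 5 to this program. Outside the wires there are $O(\log^3n)$ rules, each using $O(w\sqrt M)$ nodes. The $O(\log^2n)$ wires use $O(\ell w)$ nodes each. The total is $O(n/\log n)$, and we add leaves in Alice's part to reach $n$ nodes. The resulting graph $G_{x,y}$ is connected, since the frame and bond edges of a link connect all rows and columns of its two arrays.

Place Alice's part at level $0$ and Bob's part at level $\ell$. In a wire, place the $j$-th matrix from Alice's end at level $j$, together with the gate between it and the next matrix. Place anchors and clique nodes at the level of the array they serve, or of the first array of the link they serve.

Every edge then joins equal or consecutive levels, and $O(w^2\log^2n)$ edges join any two consecutive levels. The string $x$ affects only edges inside level $0$, and $y$ affects only edges inside level $\ell$.

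Suppose that an algorithm decides in $T\le n^{4/3}/\log^{12}n$ rounds whether the edge of the output cell is in the truss. Alice and Bob simulate it with public coins. Information moves at most one level per round, and the intermediate levels do not depend on the input. Hence, if Alice knows the messages sent out of level $\ell$ through round $\tau$, she can compute those sent out of level $0$ through round $\tau+\ell-1$. The symmetric statement holds for Bob.

The players exchange these messages in batches of $\ell-1$ rounds, and at the end Alice announces the answer. This solves the pointer problem using
$$r=O(T/\ell+1)=o(s)\ \text{ messages}\qquad\text{and}\qquad C=O(Tw^2\log^3n)=o(sM)\ \text{ bits},$$
where we used $M=\Theta(n^{4/3}/\log^8n)$. Fact 4 gives a parallel decision tree of depth $o(s)$ that reads $o(sM)$ entries and succeeds with probability $2/3-o(1)$. This contradicts Lemma 6. ∎

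### 4.2 A Matching Algorithm

The algorithm rests on a clustering that does not depend on the problem.

**Lemma 7.** *Suppose that each node $v$ has an input of $O(\deg v)$ words. In $\tilde O(n^{4/3})$ rounds, with high probability, the nodes can compute a publicly known partition into clusters, each with a leader, such that:*

1. *only $b=O(n^{2/3}\log n)$ edges join different clusters;*
2. *each cluster is connected and has diameter $O(n^{2/3})$;*
3. *each leader knows the inputs and the neighbors of all nodes in its cluster;*
4. *in $\tilde O(n^{4/3})$ further rounds, the leaders can deliver any $O(\deg v)$ words to each node $v$ of their clusters.*

*Proof.* **The partition.** By Koutis and Xu [KX16], any subgraph of $G$ can be sparsified in polylogarithmically many rounds. With high probability, the result is a weighted graph with $\tilde O(n)$ edges that preserves every cut within a factor of $2$. We use the multi-level method for expander decomposition from [NS17, Wul17].

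Put $h_j=4^{-j}n^{-1/3}$ and $\sigma_j=n^{1-j/3}$ for $j=1,2,3$. To *restart* a part means to put it in stage $1$ and record its current size. We begin by restarting the set of all nodes.

In each iteration we sparsify the graph of edges inside parts and broadcast the result, in $\tilde O(n)$ rounds. For each unfinished part $K$, in stage $j$, all nodes find a largest set $S\subseteq K$ such that $|S|\le|K|/2$ and the weight between $S$ and $K\setminus S$ is at most $h_j|S|$.

- If $|S|<\sigma_j$, the part moves to the next stage. After stage $3$ it is finished.
- Otherwise $S$ is split off and restarted. The remainder is restarted only if it has dropped below $3/4$ of its recorded size.

Between restarts, a part is split at most $n^{1/3}$ times in stage $1$. For $j>1$, let $K_0$ be the part when it entered stage $j$, and let $S^*$ be the union of the sets split off since then without causing a restart. Then $|S^*|\le|K_0|/2$, and at most $2h_j|S^*|$ edges join $S^*$ to the rest of $K_0$. In the last sparsifier of stage $j-1$, this cut had weight at most $h_{j-1}|S^*|$. Hence $|S^*|<\sigma_{j-1}$, and there are at most $n^{1/3}$ such splits.

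Recorded sizes decrease geometrically, so there are $O(n^{1/3}\log n)$ iterations. The finished parts are the clusters. A split cuts at most $n^{-1/3}|S|$ edges, and a node lies in the split-off set at most $\log_2n$ times. This proves (1). Since $\sigma_3=1$, every cluster $K$ satisfies
$$|E(S,K\setminus S)|\ge\eta\min(|S|,|K\setminus S|)\quad\text{for all }S\subseteq K,\qquad\text{where }\eta=h_3/2. \tag{$*$}$$

**The diameter.** Let $n_i$ be the size of a ball of radius $i$ in $G[K]$. If $n_i\le|K|/2$, then at least $\eta n_i$ edges join layers $i$ and $i+1$. These layers thus contain at least $2\sqrt{\eta n_i}$ nodes together, and so $\sqrt{n_{i+1}}\ge\sqrt{n_{i-1}}+\sqrt\eta/2$. Every ball of some radius $O(\sqrt{n/\eta})=O(n^{2/3})$ therefore contains more than half of $K$. This proves (2).

**Gathering.** Broadcast all degrees, both in $G$ and inside the clusters. The leader of $K$ is a node of maximum degree $\Delta$ in $G[K]$. The *record* of a node $v$ consists of its neighbor list, its input, and a dummy string of zeros as long as the output it is to receive. It has a publicly known length of $O(\deg v\cdot\log n)$ bits. Let $\mathrm{len}(S)$ be the total length of the records of a set $S$.

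For some $T=O(n^{4/3}\log n)$, every nonempty $S\subseteq K$ that avoids the leader satisfies
$$|E(S,K\setminus S)|\ge\max(1,\mathrm{len}(S)/T). \tag{$**$}$$
Indeed, $\mathrm{len}(S)=O((\Delta|S|+b)\log n)$, and the cut is nonempty. If $|S|\le|K|/2$, then $(*)$ suffices. Otherwise the cut has at least $\eta\Delta/2$ edges. This follows from $(*)$ if $|K\setminus S|\ge\Delta/2$, and from the edges at the leader if $|K\setminus S|<\Delta/2$.

The nodes do not know routes to the leader, so we use random linear network coding, with an analysis in the style of [ACLY00, ADT11]. The *view* of a node consists of its record and the bits it has received. We encode it as a vector of fixed length over $\mathbb F_2$, with one position for each round and possible sender. In round $\tau$, node $v$ sends to each neighbor $u$ in $K$ the bit $\rho_{\tau,v,u}(\text{view of }v)$. For now, the $\rho_{\tau,v,u}$ are independent, uniformly random, publicly known linear functions.

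Compare the true execution with one on a different collection of records that also describes a graph on $K$. Let $S_\tau$ be the set of nodes whose views differ after round $\tau$, and suppose that $S_0$ avoids the leader. A node outside $S_\tau$ has the same neighbors in both executions. So each edge leaving $S_\tau$ carries different bits in the next round with probability $1/2$, independently of the other edges and of the past.

Put $c=\max(1,\mathrm{len}(S_0)/T)$. By $(**)$, as long as $S_\tau$ avoids the leader, it fails to grow with probability at most $2^{-c}$. It can grow fewer than $n$ times. So the leader has the same view after $R$ rounds with probability at most $R^n2^{-c(R-n)}$.

There are at most $2^n$ choices of $S_0$, and at most $2^{cT}$ collections of records for each. By a union bound, for a suitable $R=T+O(n\log n)$, the leader's view determines all records except with probability $2^{-n}$.

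We remove the public functions by Newman's argument [New91]. Sample $n^{e+2}$ independent choices of them, for any constant $e$. The probability that $n^2$ of the choices fail on a given cluster with given records is at most $n^{(e+2)n^2}2^{-n^3}$. There are only $2^{O(n^2\log n)}$ such instances. So some fixed list fails on at most an $n^{-e}$ fraction of its entries for every instance. The leader broadcasts a random index into this list. This proves (3).

**Delivering.** For the true graph and inputs, the bits received by the leader are an affine function of the dummy strings of the other nodes. We have just shown that its linear part $\Lambda$ is injective. The network computes $\Lambda$ by a circuit of XOR gates. Reversing all wires gives a circuit for $\Lambda^{\mathsf T}$, which the nodes can run in $R$ rounds by reversing time. This map is onto, and the leader knows it. The leader can thus choose its outgoing bits so that every node obtains its intended string. This proves (4). ∎

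**Proof of Theorem 4.** Apply Lemma 7. Call the edges between clusters *cross edges*, and the others *inner edges*. We run $b+1$ phases, each with three steps.

1. Each leader repeatedly deletes inner edges of its cluster that lie in fewer than $k-2$ surviving triangles. All edges of such a triangle touch the cluster, so this needs no communication.
2. For each surviving cross edge $e$ at its cluster, the leader forms a message. It contains $e$ and the number of surviving triangles through $e$ whose third node is in the cluster. These at most $2b$ messages are flooded far enough to reach the leaders of all adjacent clusters, in $O(n^{2/3}+b)$ rounds.
3. Both leaders of a cross edge compute its number of surviving triangles, and they delete it if the number is below $k-2$. A triangle whose third node is in neither cluster consists of cross edges at these two clusters, so the messages determine it too.

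No edge of the truss is ever deleted. Some phase deletes no cross edge, and after that phase every surviving edge lies in at least $k-2$ triangles. So the surviving edges form the truss, and the leaders deliver the result by Lemma 7(4). The phases take $O(b(n^{2/3}+b))=\tilde O(n^{4/3})$ rounds. ∎

### 4.3 Horn Satisfiability

Let $\Gamma_{\mathrm{Horn}}$ consist of equality and the Boolean clauses with at most three literals, at most one of them positive. It is cyclic, since conjunction preserves its solution sets.

**Theorem 5.** *For every sufficiently large constant load, the randomized complexity of solving instances of $\Gamma_{\mathrm{Horn}}$ is $\tilde\Theta(n^{4/3})$.*

*Proof.* For the upper bound, apply Lemma 7. Only $O(b)$ variables are shared between clusters, and there are $O(b)$ incidences between these variables and clusters. In each phase, each leader runs unit propagation on its clauses with a positive literal. It then floods the list of its shared variables that are forced to be true to distance $O(n^{2/3})$, which reaches every leader that uses them. After $O(b)$ phases the leaders hold the least assignment satisfying these clauses. They check the remaining clauses and deliver the result.

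For the lower bound, use the network $G_{x,y}$. Both endpoints of each cell edge or bond edge own a variable meaning that the edge is deleted, and the two variables are constrained to be equal. The deletion of such an edge is a monotone function of the deletion of at most five edges adjacent to it. One endpoint can therefore express the deletion rule by $O(1)$ Horn clauses, over variables of the two endpoints and $O(1)$ auxiliary variables.

Add a clause saying that the output edge is not deleted. The instance has constant load, and it is satisfiable exactly when that edge is in the truss. It depends on $x$ only at level $0$ and on $y$ only at level $\ell$. So the proof of Theorem 3 applies. ∎

### 4.4 A Fixed Cut Gives Only a Constant Lower Bound for the Truss

In the Alice–Bob framework as formalized in [CKP17], the nodes are divided between two players, and the set $C$ of cut edges does not depend on the input. The resulting lower bound is the communication complexity of the encoded function divided by $|C|\log n$.

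**Theorem 6.** *For fixed $k$ and any such partition, the players can determine their parts of the $k$-truss with $O(|C|\log n)$ bits. Hence the framework cannot give a super-constant lower bound for this problem.*

*Proof.* The players alternate. In her turn, a player deletes edges on her side for as long as one of them lies in fewer than $k-2$ surviving triangles. For each surviving cut edge, she then counts the surviving triangles through it whose third node is on her side. She caps this count at $k-2$ and announces it if it is new or has changed. Both players delete a cut edge once its two announced counts sum to less than $k-2$.

After two consecutive turns without an announcement, the surviving edges form the truss. The counts only decrease, so there are $O(k|C|)$ announcements of one word each. ∎

## 5 Discussion

Among finite-domain constraint problems of constant load, sequential tractability and truly subquadratic round complexity have the same algebraic cause. The constant $\delta$ in our proof depends on the language, and Theorem 5 shows that it cannot exceed $1/3$ in general. Can every cyclic language be solved in $\tilde O(n^{4/3})$ rounds?

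The lower bound in Theorem 1 uses auxiliary variables on edges. The algorithm also applies to instances with one variable per node, but we do not classify which NP-hard languages remain near-quadratic under that restriction. Our algorithms also make heavy use of local computation, and it would be interesting to match them with computationally efficient ones.

For the truss, the case $k=4$ remains open, as does the complexity on networks of small diameter. More generally, Theorems 3 and 6 show that an efficient protocol across every fixed cut does not imply a near-linear algorithm. Other problems that are solved by long chains of eliminations on edges, such as stable matching, are natural candidates for the same lower-bound method.
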